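# Global inverse-kinematics planners on matrix groups: existence and number of motion primitives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which controllable left-invariant driftless systems on a connected matrix group can reach every target with one fixed finite sequence of motion primitives. Existence is decided by a linear-algebra test on the inputs. If the group has dimension $n$ and no compact simple Levi factor, then $O(n^2)$ primitives suffice whenever any number does; on a solvable group, $6n-3$ suffice. On a triangular group every controllable system needs at most $2n-1$ primitives, and this bound is attained in every dimension. If there is a compact simple Levi factor, no bound independent of the system exists.

## I. Introduction

This paper studies motion planning by concatenation of a bounded number of flows. Martínez, Cortés and Bullo [1] cataloged such planners for underactuated systems on $\mathrm{SE}(2)$, $\mathrm{SO}(3)$ and $\mathrm{SE}(2)\times\mathbb R$. Some of their planners are global and others are only local. Each global one uses at most one primitive more than the dimension of the group.

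This raises a question about catalogs in general. On which groups is global planning either impossible, or possible with a number of primitives bounded in terms of the dimension alone? We answer it for all connected matrix groups, and we show how to decide which alternative holds for a given system.

### Literature review

Lowenthal called a group *uniformly finitely generated* by given one-parameter subgroups if their products of bounded length cover it. He and Koch computed the least length for the rotation group and for other groups of low dimension [2]–[5]; see also [6]. On a compact group the length is always finite [7]. On a Carnot group with horizontal inputs, dilations turn a local planner into a global one; see [8] for this setting.

Cornulier [9] proved that a length function on a simple algebraic group over a local field is bounded or proper. This settles existence on simple matrix groups, but the statement gives no bound uniform over the systems. Kędra, Libman and Martin [10] obtained uniform bounds on semisimple groups with finite center and no compact factors, and showed that compact factors prevent them. Their generating sets are invariant under conjugation, whereas here each conjugation must be paid for in primitives. We know of no earlier criterion or dimension-only bound for arbitrary systems on general matrix groups.

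Our proofs borrow four ideas: Krener's extension argument [11], the Mautner phenomenon [12], the choice of a frame by maximal determinant [13], and the extraction of a subgroup from an unbounded curve [14].

### Problem statement

Let $G$ be a connected Lie group of dimension $n\ge1$ with Lie algebra $\mathfrak g$. We call $G$ a *matrix group* if it is a Lie subgroup of some $\mathrm{GL}(d,\mathbb R)$. A *system* is a family of inputs $V_1,\dots,V_m\in\mathfrak g$. All systems are assumed controllable, that is, the inputs generate $\mathfrak g$.

A multiindex $w=(i_1,\dots,i_k)$ has the forward-kinematics map
$$
\mathcal{FK}^w(t_1,\dots,t_k)=e^{t_1V_{i_1}}\cdots e^{t_kV_{i_k}},\qquad t\in\mathbb R^k .
$$
Each factor is a *motion primitive*. A *global planner* is a right inverse, not necessarily continuous, of some $\mathcal{FK}^w$ on all of $G$. Let $N$ be the least length of a multiindex with surjective $\mathcal{FK}^w$, and set $N=\infty$ if there is none. The problem is to decide whether $N$ is finite, and to bound it.

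If the multiindex may depend on the target, one obtains Lowenthal's order of generation $N'$. Since $N'\le N\le mN'$, our criterion and upper bounds also apply to $N'$.

### Contribution

Let $p_i$ be the monic polynomial with simple roots at the eigenvalues of $\operatorname{ad}V_i$ that have zero real part, and no other roots. Let $\mathfrak m$ be the ideal generated by the images of the operators $p_i(\operatorname{ad}V_i)$. We prove that a system on a matrix group has a global planner if and only if
$$
\mathfrak g/\mathfrak m\ \text{ is a compact Lie algebra.}\tag{C}
$$
Here *compact* means a direct sum of an abelian algebra and compact simple algebras.

Let $Q$ be the largest quotient of $G$ with compact Lie algebra. Let $N_Q$ be the value of $N$ for the projected system on $Q$; it is always finite. Our bounds are as follows.

| Matrix group | A global planner exists | Bound when it exists |
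|---|---|---|
| triangular | always | $N\le 2n-1$, sharp for every $n$ |
| solvable | iff (C) | $N\le 6n-3$ |
| amenable | iff (C) | $N\le N_Q+6n-4\dim Q$ |
| arbitrary | iff (C) | $N_Q\le N\le N_Q+O(n^2)$ |

We also show that the finite values of $N$ on $G$ are bounded exactly when $G$ has no compact simple Levi factor. We prove that the coasting times exist, but we do not give closed forms for them. Section II shows that (C) is necessary. Sections III, IV and V treat triangular, amenable and arbitrary matrix groups.

### Notation

Write a Levi decomposition as $\mathfrak g=\mathfrak r+\mathfrak s_c+\mathfrak s$. Here $\mathfrak r$ is the radical, and $\mathfrak s_c$ and $\mathfrak s$ are the sums of the compact and of the noncompact simple factors. The ideal $\mathfrak n=[\mathfrak g,\mathfrak r]$ acts by nilpotent operators in every finite-dimensional representation of $\mathfrak g$. The ideal $\mathfrak g_0=\mathfrak s+\mathfrak n$ is the smallest one with compact quotient. Thus (C) says that $\mathfrak m\supset\mathfrak g_0$, and $Q=G/G_0$, where $G_0$ is the closure of the connected subgroup with Lie algebra $\mathfrak g_0$. For standard Lie theory we refer to [15], [16].

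The group is *amenable* if $\mathfrak s=0$; examples are solvable groups and connected subgroups of $\mathrm{SE}(d)$. It is *triangular* if $\mathfrak g$ has a complete flag of ideals; examples are nilpotent groups and connected groups of real upper triangular matrices. An operator $A$ is *elliptic* if $e^{tA}$ is bounded for $t\in\mathbb R$.

The *cost* $c(X)$ of a set $X\subset G$ is the least length of a single multiindex $w$ such that the image of $\mathcal{FK}^w$ contains $X$. Thus $N=c(G)$. In cost estimates, the constants in $O(\cdot)$ are absolute.

## II. Conditions for global planning

Call $w$ *regular* if $d\mathcal{FK}^w$ is injective at some point. By analyticity, it is then injective on an open dense set. The empty multiindex is regular. The first lemma is classical [11].

**Lemma 2.1 (Local inversion).** *A regular multiindex of length $k<n$ can be extended on the right to a regular one of length $k+1$. There is an open symmetric neighborhood $W$ of the identity with $c(W)\le 2n-1$.*

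*Proof.* The map $\mathcal{FK}^w$ embeds a small open set as a $k$-dimensional submanifold. If all the left-invariant fields $V_i$ were tangent to it, their brackets would be too, and $k=n$. Hence some $V_i$ is not tangent at some $\mathcal{FK}^w(t)$, and $d\mathcal{FK}^{(w,i)}$ is injective at $(t,0)$.

For a regular multiindex of length $n$, the image $X$ has interior. Then $XX^{-1}$ is a neighborhood of the identity, and its two middle primitives merge. ∎

We keep the notation $W$ throughout.

**Lemma 2.2 (Counting rules).**

1. *$c(XY)\le c(X)+c(Y)$, $c(X^{-1})=c(X)$ and $c(\overline X)\le c(X)+2n$.*
2. *If $H$ is a closed normal subgroup and $X\subset G/H$, then the preimage of $X$ costs at most $c(X)+c(H)$. Here $c(X)$ refers to the projected system.*
3. *If $\mathfrak g$ is compact, then $N<\infty$. If it is abelian, then $N\le n$.*

*Proof.* Concatenation, reversal and the inclusion $\overline X\subset XW$ give 1 and 2. If $\mathfrak g$ is compact, then $G=\mathbb R^a\times K$ with $K$ compact. Some $a$ inputs project to a basis of $\mathbb R^a$, and $K\subset W^k$ for some $k$. In the abelian case, $n$ of the inputs form a basis. ∎

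An operator is elliptic exactly when it is diagonalizable over $\mathbb C$ with imaginary eigenvalues. Therefore **$\mathfrak m$ is the smallest ideal modulo which every $\operatorname{ad}V_i$ is elliptic.** Consider also the following condition.

(B) *Every continuous finite-dimensional representation of $G$ that is bounded on each subgroup $e^{\mathbb RV_i}$ is bounded.*

**Lemma 2.3 (Necessary conditions).**

1. *$N<\infty$ implies* (B), *and* (B) *implies* (C).
2. *Condition* (C) *passes to the projected system on any quotient.*
3. *If $\rho$ is a finite-dimensional representation of $\mathfrak g$ and each $\rho(V_i)$ is elliptic, then $\rho(\mathfrak m)=0$.*

*Proof.* A finite product of bounded sets of matrices is bounded, so $N<\infty$ implies (B). Under (B), the adjoint action of $G$ on $\mathfrak g/\mathfrak m$ is bounded. It then preserves an inner product, which gives (C).

For 2, the ideal associated with the projected system has a preimage containing $\mathfrak m$, and quotients of compact algebras are compact. For 3, conjugation by $e^{t\rho(V_i)}$ is bounded on $\rho(\mathfrak g)\cong\mathfrak g/\ker\rho$. ∎

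## III. Catalog for triangular groups

Let $G$ be triangular. A planner descends from the universal cover, so we may assume that $G$ is simply connected. Then $\exp:\mathfrak g\to G$ is a diffeomorphism, and it maps each subalgebra onto the corresponding connected subgroup. Fix an inner product on $\mathfrak g$.

We show that, seen from suitable distant points, the image of $k$ well-chosen primitives looks like an entire $k$-dimensional subgroup.

**Lemma 3.1 (Limit subalgebra).** *Let $\mathfrak h$ be a subalgebra and let $V\notin\mathfrak h$. Put $\mathfrak h_t=e^{t\operatorname{ad}V}\mathfrak h$, and let $P_t$ be the orthogonal projection onto $\mathfrak z_t=\mathbb RV\oplus\mathfrak h_t$. After replacing $V$ by $-V$ if necessary:*

1. *there is $\kappa>0$ with $\operatorname{dist}(V,\mathfrak h_t)\ge\kappa/(1+t)$ for $t\ge0$;*
2. *as $t\to\infty$, $P_t$ converges to the projection onto a subalgebra $\mathfrak h'$ of dimension $\dim\mathfrak h+1$.*

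*Proof.* Let $\mathfrak l$ be the subalgebra generated by $\mathfrak h$ and $V$. Let $\mathfrak q\supset\mathfrak h$ be a maximal proper subalgebra of $\mathfrak l$, so $V\notin\mathfrak q$. In a complete flag of ideals of $\mathfrak l$, take consecutive terms $\mathfrak i'\subset\mathfrak i$ with $\mathfrak i'\subset\mathfrak q$ and $\mathfrak i\not\subset\mathfrak q$. By maximality $\mathfrak q+\mathfrak i=\mathfrak l$, so $\mathfrak q$ is a hyperplane of $\mathfrak l$.

Choose $y\in\mathfrak i$ with $V-y\in\mathfrak q$. Define $\varphi,\lambda\in\mathfrak l^*$ by
$$
\ker\varphi=\mathfrak q,\qquad\varphi(V)=1,\qquad [x,y]\equiv\lambda(x)y\pmod{\mathfrak i'} .
$$
The form $\lambda$ vanishes on $[\mathfrak l,\mathfrak l]$ and does not depend on the sign of $V$. Choose that sign so that $\mu=\lambda(V)\ge0$. Evaluation on $\mathfrak q$ and on $y$ gives $\varphi\circ\operatorname{ad}V=\mu\varphi-\lambda$. Hence
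$$
\varphi_t:=\varphi\circ e^{-t\operatorname{ad}V}=e^{-\mu t}\varphi+\lambda\int_0^te^{-\mu s}\,ds ,
$$
and $\|\varphi_t\|\le\|\varphi\|+t\|\lambda\|$. Since $\varphi_t(V)=1$ and $\varphi_t(\mathfrak h_t)=0$, assertion 1 follows.

We have $\mathfrak z_t=e^{t\operatorname{ad}V}\mathfrak z_0$, and $\operatorname{ad}V$ has real spectrum. A Plücker vector of $\mathfrak z_t$ is therefore a finite sum of constant vectors multiplied by functions $t^je^{\nu t}$, with $\nu$ real. After division by the dominant function, it has a nonzero limit and derivative $O(t^{-2})$. Thus $P_t$ converges to the projection onto a subspace $\mathfrak h'$ of the stated dimension, and $\dot P_t=O(t^{-2})$.

For $z\in\mathfrak z_t$, differentiating $(I-P_{t+s})e^{s\operatorname{ad}V}z=0$ at $s=0$ gives
$$
(I-P_t)[V,z]=\dot P_tz.\tag{1}
$$
Take $z,z'\in\mathfrak h'$, and write $P_tz=aV+x$ and $P_tz'=a'V+x'$ with $x,x'\in\mathfrak h_t$. By assertion 1, $a$ and $a'$ are $O(t)$. Moreover,
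$$
[P_tz,P_tz']=[x,x']+a[V,P_tz']-a'[V,P_tz].
$$
The first term lies in $\mathfrak h_t$. By (1), it follows that $(I-P_t)[P_tz,P_tz']=O(1/t)$. In the limit, $[z,z']\in\mathfrak h'$. ∎

Say that a multiindex $w$ of length $k$ *approximates* a subalgebra $\mathfrak h$ if, for every compact $B\subset\mathfrak h$, there are continuous maps $\sigma_j:B\to\mathbb R^k$ and elements $g_j\in G$ such that
$$
\mathcal{FK}^w(\sigma_j(x))\,g_j\longrightarrow\exp x\quad\text{uniformly on }B .
$$

**Lemma 3.2 (One dimension per primitive).** *If $w$ approximates $\mathfrak h$ and $V_i\notin\mathfrak h$, then $(i,w)$ approximates a subalgebra of dimension $\dim\mathfrak h+1$.*

*Proof.* Take $V=\pm V_i$ and $\mathfrak h'$ from Lemma 3.1. Let $B\subset\mathfrak h'$ be compact and contained in the ball of radius $R$. For $y\in B$ write
$$
P_ty=a(t,y)V+e^{t\operatorname{ad}V}x(t,y),\qquad x(t,y)\in\mathfrak h .
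$$
Consider, for $s\in[0,1]$, the equations
$$
\dot t=a(t,y),\qquad \dot h\,h^{-1}=x(t,y),\qquad t(0)=T,\quad h(0)=\mathrm{id}.
$$
For $t\ge0$ we have $|a|\le R(1+t)/\kappa$. Hence, for large $T$, the solution exists on $[0,1]$, depends continuously on $y$, and satisfies
$$
e^{-R/\kappa}(1+T)\le 1+t(s)\le e^{R/\kappa}(1+T).
$$

The curve $\gamma(s)=e^{t(s)V}h(s)e^{-TV}$ starts at the identity and satisfies $\dot\gamma\gamma^{-1}=P_{t(s)}y$. As $T\to\infty$, this velocity tends to $y$ uniformly in $s$ and $y$. Thus $\gamma(1)\to\exp y$ uniformly on $B$.

For fixed $T$, we have $h(1)=\exp\xi(y)$ with $\xi:B\to\mathfrak h$ continuous. The hypothesis on $w$, applied to $\xi(B)$, gives
$$
e^{t(1)V}\,\mathcal{FK}^w(\sigma_j(\xi(y)))\;g_je^{-TV}\longrightarrow\gamma(1)
$$
uniformly on $B$. The factor $g_je^{-TV}$ does not depend on $y$. Choosing first $T$ and then $j$ large proves the lemma. ∎

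**Proposition 3.3 (Inversion for systems on triangular groups).** *Every system on a triangular group has $N\le2n-1$.*

*Proof.* The empty multiindex approximates $\{0\}$, and every proper subalgebra misses some input. By Lemma 3.2, some $w$ of length $n$ approximates $\mathfrak g$.

Let $\exp x$ be the target, and let $B\subset\mathfrak g$ be the closed ball of radius $\|x\|+1$ about the origin. Choose a continuous $\sigma$ and $g\in G$ such that $F(y)=\log(\mathcal{FK}^w(\sigma(y))g)$ satisfies $\|F(y)-y\|\le1$ on $B$.

For $z\in\{0,x\}$, the map $y\mapsto z+y-F(y)$ sends $B$ into itself. By Brouwer's theorem, $F$ takes the values $x$ and $0$. So there are $t,t'$ with $\mathcal{FK}^w(t)g=\exp x$ and $\mathcal{FK}^w(t')g=\mathrm{id}$. Then
$$
\exp x=\mathcal{FK}^w(t)\,\mathcal{FK}^w(t')^{-1},
$$
and the two middle primitives merge. ∎

**Proposition 3.4 (Lack of shorter inversion).** *For every $n\ge2$ there is a two-input system on an $n$-dimensional triangular matrix group with $N=2n-1$.*

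*Proof.* Let $d=n-1$, $A=\operatorname{diag}(1,\dots,d)$ and $\mathbf 1=(1,\dots,1)^T$. Let $G$ be the group of affine maps $x\mapsto e^{sA}x+p$ of $\mathbb R^d$. Let $V_1$ and $V_2$ generate the flows $x\mapsto e^{tA}x$ and $x\mapsto e^{tA}(x-\mathbf 1)+\mathbf 1$. They generate $\mathfrak g$, because $A\mathbf 1$ is a cyclic vector for $A$.

Suppose that $N\le2d$. Then one of the two alternating multiindices of length $2d$ gives a surjective map. Their images are inverses of each other, so both do. For $(2,1,\dots,2,1)$, put $u_j=e^{t_1+\dots+t_j}>0$. The translation part $p$ of the product satisfies
$$
p_l-1=\sum_{j=1}^{d}a_j^{\,l}-\sum_{j=1}^{d}b_j^{\,l},\qquad l=1,\dots,d,
$$
where $a=(u_2,u_4,\dots,u_{2d-2},0)$ and $b=(u_1,u_3,\dots,u_{2d-1})$.

Suppose that $p_1=\dots=p_{d-1}=1$. By Newton's identities, the first $d-1$ elementary symmetric functions of $a$ and $b$ agree, and
$$
p_d-1=(-1)^{d-1}d\Big(\prod_j a_j-\prod_j b_j\Big)=(-1)^d\,d\prod_j b_j .
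$$
Since $\prod_j b_j>0$, the value $p_d=1-(-1)^d$ is not attained. This is a contradiction. ∎

## IV. Catalog for amenable groups

In the presence of rotations, the subspaces in Lemma 3.1 need not converge. We instead conjugate the inputs by long motions, and apply Lemma 2.1 at the resulting large scale.

### A. Planning at large scale

In this subsection $G$ is any connected Lie group, and $q=n-\dim\mathfrak n$. Let $\mathcal C\subset\mathfrak g$ be a set that contains the inputs and has bounded image in $\mathfrak g/\mathfrak n$.

Sequences $(x_T)_{T\in\mathbb N}$ in $\mathfrak g$ form a Lie algebra over the ring $\ell^\infty$ of bounded real sequences. Let $\Lambda(\mathcal C)$ be the $\ell^\infty$-span of the $\mathcal C$-valued sequences and their iterated brackets. Define
$$
\mathfrak d=\{x\in\mathfrak g:\ (Tx)_{T\in\mathbb N}\in\Lambda(\mathcal C)\}.
$$
By controllability, $\Lambda(\mathcal C)$ contains the constant sequences, so $\mathfrak d$ is an ideal. Every sequence in $\Lambda(\mathcal C)$ is bounded modulo $\mathfrak n$, so $\mathfrak d\subset\mathfrak n$. In particular, $\exp\mathfrak d$ is a normal subgroup.

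**Lemma 4.1 (Boundedness modulo $\mathfrak d$).** *If every sequence with values in a nonempty set $X\subset\mathfrak g$ belongs to $\Lambda(\mathcal C)$, then $X$ is bounded modulo $\mathfrak d$.*

*Proof.* Let $B$ be the convex hull of $X\cup(-X)$. By symmetry, the recession cone of $\overline B$ is a subspace $L$, and $B$ is bounded modulo $L$. The origin is in the relative interior of $B$, so $L\subset B$.

For $x\in L$, Carathéodory's theorem writes each $Tx$ as a combination of $n+1$ points of $X$ with coefficients in $[-1,1]$. Hence $L\subset\mathfrak d$. ∎

**Lemma 4.2 (Inversion at large scale).** *There are $\mathcal C$-valued sequences $Z_1,\dots,Z_n$, the first $q$ of them constant and equal to inputs, and an infinite set $\mathcal I\subset\mathbb N$, with the following property. Put*
$$
X_T=\{e^{s_1Z_{1,T}}\cdots e^{s_nZ_{n,T}}:\ |s_j|\le1\}.
$$
*For each $x\in\mathfrak d$, we have $\exp x\in X_TX_T^{-1}$ for all sufficiently large $T\in\mathcal I$.*

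*Proof.* Since $\mathfrak d$ is finite-dimensional, finitely many $\mathcal C$-valued sequences $Y_1,\dots,Y_p$ generate an $\ell^\infty$-Lie algebra $\Lambda$ containing $(Tx)_T$ for all $x\in\mathfrak d$. We include the inputs among the $Y_j$, so $\Lambda$ contains all bounded sequences.

*Step 1: $\Lambda$ is a finitely generated $\ell^\infty$-module.* Write $Y_j=b_j+y_j$, where $b_j$ is bounded and $y_j$ takes values in $\mathfrak n$. Then $y_j\in\Lambda$. Let $\mathcal A\subset\operatorname{End}(\mathfrak g)$ be the unital associative algebra generated by $\operatorname{ad}\mathfrak g$. The real vector space $\sum_j\mathcal Ay_j\subset\Lambda$ is finite-dimensional.

Because $\mathfrak n$ is nilpotent, this space generates a finite-dimensional real Lie algebra $\mathfrak f\subset\Lambda$. The constant sequences normalize $\mathfrak f$. The $\ell^\infty$-span of $\mathfrak g+\mathfrak f$ is thus a subalgebra of $\Lambda$ containing every $Y_j$, and so it equals $\Lambda$.

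*Step 2: a limit algebra.* Fix a finite set of module generators. For each $T$, select $n$ of them whose values at $T$ have the largest absolute determinant. This determinant is nonzero. One selection $E_1,\dots,E_n$ occurs for an infinite set $\mathcal I$ of indices. For $T\in\mathcal I$, identify $\mathfrak g$ with $\mathbb R^n$ through the basis $E_{1,T},\dots,E_{n,T}$.

By Cramer's rule, each generator has coordinates in $[-1,1]$. Hence every element of $\Lambda$ has bounded coordinates. In particular, the structure constants are bounded, and the coordinates of any fixed $x\in\mathfrak d$ tend to zero.

Shrink $\mathcal I$ so that the structure constants and the coordinates of the $Y_j$ converge. We obtain a Lie algebra $\mathfrak g_\infty$ on $\mathbb R^n$. Each $E_i$ is a combination, with bounded coefficients, of finitely many iterated brackets of the $Y_j$. So the limits of the $Y_j$ generate $\mathfrak g_\infty$.

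Every $x\in\mathfrak g$ is a Lie polynomial in the inputs, so its coordinates converge too. This defines a homomorphism $\mathfrak g\to\mathfrak g_\infty$. Its kernel lies in $\mathfrak n$, because the $E_i$ are bounded modulo $\mathfrak n$. The limits of the inputs therefore generate a subalgebra of dimension at least $q$.

Apply Lemma 2.1 first to this subalgebra and then to $\mathfrak g_\infty$, in a connected group with Lie algebra $\mathfrak g_\infty$. It gives $Z_1,\dots,Z_n$ among the $Y_j$, the first $q$ being inputs, whose limits define a regular multiindex.

*Step 3: return to $G$.* Let $*_T$ be the Baker–Campbell–Hausdorff product in the chosen coordinates. Since the structure constants are bounded, its series converges on a ball independent of $T$, where it is analytic in its arguments and in the structure constants. On this ball $\exp(a*_Tb)=\exp a\exp b$ in $G$, by analytic continuation along $(\lambda a,\lambda b)$, $0\le\lambda\le1$.

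On a sufficiently small cube $|s_j|<\delta\le1$, the maps
$$
\Phi_T(s)=(s_1Z_{1,T})*_T\cdots*_T(s_nZ_{n,T})
$$
are therefore defined, and they converge in $C^1$ to the corresponding map $\Phi_\infty$ for $\mathfrak g_\infty$. By regularity, $d\Phi_\infty(\tau)$ is invertible at some $\tau$ in the cube. By the inverse function theorem, the image of $\Phi_T$ contains a fixed neighborhood of $\Phi_\infty(\tau)$ for all large $T\in\mathcal I$.

For $x\in\mathfrak d$, the coordinates of $x*_T\Phi_T(\tau)$ tend to $\Phi_\infty(\tau)$. For large $T$ this point thus equals $\Phi_T(s)$ for some $s$ in the cube. Exponentiating proves the lemma. ∎

### B. Global inversion

**Proposition 4.3 (Inversion for systems on amenable groups).** *Let $G$ be amenable and assume* (C). *Then $c(\exp\mathfrak n)\le6n-4q$. If $G$ is a matrix group, then*
$$
N\le N_Q+6n-4\dim Q .
$$
*If $G$ is a solvable matrix group, then $N\le6n-3$.*

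*Proof.* Take
$$
\mathcal C=\{e^{t\operatorname{ad}V_i}V_k:\ t\in\mathbb R,\ 1\le i,k\le m\}.
$$
This set is bounded modulo $\mathfrak n$, because $\mathfrak g/\mathfrak n$ is compact.

Any $y\in\mathfrak g$ is a Lie polynomial in the $V_k$. A sequence $e^{t_T\operatorname{ad}V_i}y$ is the same polynomial in the sequences $e^{t_T\operatorname{ad}V_i}V_k$, so it lies in $\Lambda(\mathcal C)$. By Lemma 4.1, each $\operatorname{ad}V_i$ is elliptic on $\mathfrak g/\mathfrak d$. Hence $\mathfrak d\supset\mathfrak m\supset\mathfrak g_0=\mathfrak n$.

Apply Lemma 4.2, and shrink $\mathcal I$ so that each $Z_j$ has a fixed pair of indices $(i,k)$. Each factor
$$
e^{sZ_{j,T}}=e^{tV_i}e^{sV_k}e^{-tV_i}
$$
takes three primitives, and the first $q$ factors take only one. So $\bigcup_{T\in\mathcal I}X_T$ costs at most $3n-2q$, and $c(\exp\mathfrak n)\le6n-4q$.

In a matrix group, $\mathfrak n$ consists of nilpotent matrices, so $\exp\mathfrak n$ is closed. It equals $G_0$, and $\dim Q=q$. Lemma 2.2 gives the bound on $N$. If $G$ is solvable, then $Q$ is abelian and $q\ge1$, so $N\le6n-3q\le6n-3$. ∎

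**Remark 4.4.** On $\mathrm{SE}(d)$, $d\ge2$, a global planner exists if and only if the flow of some input has no fixed point in $\mathbb R^d$.

Indeed, $\mathfrak m\subset\mathfrak g_0=\mathbb R^d$, and $\mathfrak g_0$ is a minimal ideal. So (C) holds exactly when some $\operatorname{ad}V_i$ is not elliptic. A flow with a fixed point lies in a compact subgroup. Any other flow is the product of such a flow and a commuting nontrivial translation flow, and its adjoint action is unbounded. By projection to $\mathrm{SE}(2)$, the families $\mathcal S_2$, $\mathcal T_2$ and $\mathcal T_5$ of [1] have no global planner of any length.

## V. Catalog for arbitrary matrix groups

### A. Noncompact simple ideals

We use the following property of matrix groups and their quotients.

(L) *Every homomorphism $\mathfrak{sl}(2,\mathbb R)\to\mathfrak g$ integrates to a homomorphism $\mathrm{SL}(2,\mathbb R)\to G$.*

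It holds for matrix groups because finite-dimensional representations of $\mathfrak{sl}(2,\mathbb R)$ integrate to $\mathrm{SL}(2,\mathbb R)$. It passes to quotients because such homomorphisms lift, by Levi's theorem.

We also recall three facts about a connected Lie group $J$ with noncompact simple Lie algebra $\mathfrak j$.

- **(F1)** Every nonzero nilpotent $x\in\mathfrak j$ lies in an $\mathfrak{sl}_2$-triple $(h,x,y)$, and some Cartan involution $\theta$ satisfies $\theta h=-h$ (Jacobson–Morozov and Mostow [17]).
- **(F2)** Let $\mathfrak j=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition, let $\mathfrak a\subset\mathfrak p$ be maximal abelian, and let $J=KAU$ be an Iwasawa decomposition. The restricted roots form an irreducible system, and $\operatorname{Ad}(K)\mathfrak a=\mathfrak p$. A root vector $x_\alpha\ne0$ forms a triple with the coroot $h_\alpha$ and a multiple of $\theta x_\alpha$. The opposite subgroup $U^-$ is conjugate to $U$. The set $U^-P$ is dense in $J$, where $P$ is the normalizer of $U$. See [16].
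- **(F3)** If $\mathfrak t\subset\mathfrak k$ is maximal abelian, then the orthogonal projection to $\mathfrak t$ of an $\operatorname{Ad}(K)$-orbit in $\mathfrak k$ is the convex hull of its intersection with $\mathfrak t$ (Kostant [18]).

**Lemma 5.1 (Inversion along a simple ideal).** *Assume* (L). *Let $\mathfrak j$ be a noncompact simple ideal of $\mathfrak g$ on which some $\operatorname{ad}V_i$ is not elliptic. Then its connected subgroup $J$ has cost $O(n\dim\mathfrak j)$.*

*Proof.* Let $r$ be the rank of the complexification of $\mathfrak j$. By the classification of simple algebras, $r^2\le2\dim\mathfrak j$.

*Step 1: a nilpotent line.* There are $t_k\in\mathbb R$ and $x_k\to0$ in $\mathfrak j$ such that $e^{t_k\operatorname{ad}V_i}x_k$ tends to some $x\ne0$. The eigenvalues of $\operatorname{ad}x$ are limits of those of $\operatorname{ad}x_k$, so $x$ is nilpotent. The subgroup $e^{\mathbb Rx}$ lies in the closure of $e^{\mathbb RV_i}We^{\mathbb RV_i}$, and hence costs $O(n)$.

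*Step 2: the subgroup $A$.* Let $u(t)$ and $l(s)$ be the upper and lower unitriangular matrices in $\mathrm{SL}(2,\mathbb R)$. For $b=1+st>0$,
$$
\operatorname{diag}(b^{-1},b)=u(-t/b)\,l(s)\,u(t)\,l(-s/b).
$$
Given $b$, we can take $s\ne0$ arbitrarily small. By (L), every triple $(h,x,y)$ therefore satisfies
$$
e^{\mathbb Rh}\subset(e^{\mathbb Rx}W)^2.\tag{2}
$$

Apply (F1) to the element $x$ of Step 1, and choose $\mathfrak a$ containing $h$. By (2), $e^{\mathbb Rh}$ costs $O(n)$. If $\alpha(h)\ne0$, then $e^{\mathbb Rx_\alpha}\subset e^{\mathbb Rh}We^{\mathbb Rh}$. By (2) again, $e^{\mathbb Rh_\alpha}$ costs $O(n)$.

Let $E$ be the span of the roots that do not vanish on $h$. Suppose that a root $\beta$ vanishes on $h$ and is not orthogonal to one such root $\alpha$. The reflection of $\alpha$ in $\beta$ has the same value on $h$ as $\alpha$, so $\beta\in E$. Every root thus lies in $E$ or in $E^\perp$, and irreducibility gives $E=\mathfrak a^*$. Hence these coroots span $\mathfrak a$, and $c(A)=O(nr)$.

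*Step 3: the conjugates of $U$.* Conjugation by suitable elements of $A$ contracts $U$, and likewise $U^-$. Both subgroups therefore lie in $AWA$. By density, $J=(W\cap J)U^-P$. So the union $\mathcal U$ of all $J$-conjugates of $U$ satisfies
$$
\mathcal U\subset WU^-UU^-W,\qquad c(\mathcal U)=O(nr).
$$

*Step 4: the subgroup $K$.* Let $\mathcal X\subset\mathfrak k$ consist of the $\operatorname{Ad}(K)$-conjugates of the vectors $x_\alpha+\theta x_\alpha$, for all root vectors $x_\alpha$. Every element of $\mathrm{SL}(2,\mathbb R)$ is a product of four unitriangular matrices. By (L) and (F2), $e^{\mathbb Rz}\subset\mathcal U^4$ for every $z\in\mathcal X$.

By the root decomposition, the orthogonal complement of $\mathcal X$ in $\mathfrak k$ centralizes $\mathfrak a$. It is $\operatorname{Ad}(K)$-invariant, so it centralizes $\mathfrak p$. Since $\mathfrak p$ generates $\mathfrak j$, this complement is zero, and $\mathcal X$ spans $\mathfrak k$.

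By (F3), $\mathcal X\cap\mathfrak t$ spans $\mathfrak t$ for every maximal abelian $\mathfrak t\subset\mathfrak k$. We have $\dim\mathfrak t\le r$, and the subgroups $\exp\mathfrak t$ cover $K$. Hence $K\subset\mathcal U^{4r}$, and $J=KAU$ costs $O(nr^2)$. ∎

### B. Global inversion

**Theorem 5.2 (Inversion for systems on matrix groups).** *For a controllable system on a connected matrix group, the conditions $N<\infty$,* (B) *and* (C) *are equivalent. When they hold,*
$$
N_Q\le N\le N_Q+Cn^2,
$$
*where $C$ is an absolute constant.*

*Proof.* Projection gives $N_Q\le N$. By Lemmas 2.2 and 2.3, it remains to prove that (C) implies $c(G_0)=O(n^2)$. We pass to three successive quotients, each of which inherits (C) and (L).

*First quotient.* Let $B\subset\mathfrak n$ be a ball about the origin with $\exp B\subset W$. Apply Section IV-A to
$$
\mathcal C=\{V_1,\dots,V_m\}\cup\bigcup_{i,t}e^{t\operatorname{ad}V_i}B .
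$$
In Lemma 4.2, each factor $e^{sZ_{j,T}}$ lies in some set $e^{\mathbb RV_i}We^{\mathbb RV_i}$. After shrinking $\mathcal I$, the index $i$ depends only on $j$. Hence $c(\exp\mathfrak d)\le2n(2n+1)$.

By Lemma 4.1, each input acts elliptically on $\mathfrak n/\mathfrak d$. By Lemma 2.3, $\mathfrak m$ acts trivially there, and $\mathfrak m\supset\mathfrak s$ by (C). Since $\mathfrak s=[\mathfrak s,\mathfrak s]$,
$$
[\mathfrak s,\mathfrak r]\subset[\mathfrak s,[\mathfrak s,\mathfrak r]]\subset[\mathfrak s,\mathfrak n]\subset\mathfrak d.\tag{3}
$$
Put $G_1=G/\overline{\exp\mathfrak d}$.

*Second quotient.* By (3), the image of $\mathfrak s$ in the Lie algebra $\mathfrak g_1$ of $G_1$ is a sum of noncompact simple ideals. Each is a direct summand, and hence a quotient, of $\mathfrak g_1$. By (C), some input is not elliptic on it. By Lemma 5.1, the product $S_1$ of the corresponding subgroups costs $O(n^2)$. Put $G_2=G_1/\overline{S_1}$.

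*Third quotient.* The group $G_2$ is amenable. Let $\mathfrak n_2$ be the ideal $\mathfrak n$ for $G_2$. Proposition 4.3 gives $c(\exp\mathfrak n_2)\le6n$. The group $G_3=G_2/\overline{\exp\mathfrak n_2}$ has compact Lie algebra.

The kernel of $G\to G_3$ therefore contains $G_0$. By Lemma 2.2, this kernel costs $O(n^2)$. ∎

**Proposition 5.3 (Groups with a uniform bound).** *Let $G$ be a connected matrix group. If $\mathfrak s_c=0$, then every system on $G$ has either $N\le n+Cn^2$ or $N=\infty$. If $\mathfrak s_c\ne0$, then systems with $n$ inputs attain arbitrarily large finite values of $N$.*

*Proof.* If $\mathfrak s_c=0$, then $Q$ is abelian and $N_Q\le n$, so Theorem 5.2 applies.

Otherwise, let $\mathfrak k_1$ be a simple factor of $\mathfrak s_c$. Its adjoint group $K_1$ is a quotient of $G$; give it a bi-invariant metric. Let $z\in\mathfrak k_1$ generate a circle subgroup $\Gamma$. For $\varepsilon>0$, consider the vectors $\operatorname{Ad}(k)z$ with $\operatorname{dist}(k,\mathrm{id})<\varepsilon$. They span a nonzero ideal, so they contain a basis of $\mathfrak k_1$. Complete this basis to a system by adding:

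- bases of the other compact factors;
- a basis of $\mathfrak s$ consisting of nilpotent elements;
- a basis of $\mathfrak r$ that extends a basis of $\mathfrak n$.

An operator that is both nilpotent and elliptic is zero. Hence $\mathfrak s$ and $\mathfrak n$ are central modulo $\mathfrak m$. The inputs in $\mathfrak r$ then act nilpotently modulo $\mathfrak m$, so they are central there too. Thus (C) holds and $N<\infty$.

Each primitive projects to within $2\varepsilon$ of $\Gamma$. By bi-invariance, a product of $N$ primitives projects to within $2N\varepsilon$ of $\Gamma$. Since $\Gamma\ne K_1$, it follows that $N\to\infty$ as $\varepsilon\to0$. ∎

In particular, when $\mathfrak s_c=0$, the multiindex $(1,\dots,m)$ repeated $O(n^2)$ times serves every $m$-input system that has a global planner.

**Remark 5.4.** The matrix hypothesis cannot be dropped from Theorem 5.2. On the universal cover of $\mathrm{SL}(2,\mathbb R)$, the two standard nilpotent generators satisfy (C). This group acts transitively on the line covering $\mathbb{RP}^1=\mathbb R/\pi\mathbb Z$. Each primitive fixes a coset of $\pi\mathbb Z$, and so moves every point by at most $\pi$. Hence $N=\infty$.

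## VI. Conclusions

A controllable system on a connected matrix group has a global planner exactly when it satisfies (C). In that case, the number of primitives exceeds the number needed on $Q$ by an amount bounded in terms of the dimension. The bound $2n-1$ for triangular groups is sharp. We do not claim sharpness of the other bounds. It remains open (i) whether $2n-1$ primitives suffice under (C) on every solvable matrix group, and (ii) whether the term $Cn^2$ in Theorem 5.2 can be made linear in $n$.
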